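# Route-local buffer asymptotics in rate proportional sharing networks with per-session queues and long-tailed inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fluid network with fixed routes in which sessions arrive as Poisson processes, transmit at class-dependent rates, and have durations with Pareto tails. Each node keeps one queue per session and uses generalized processor sharing with the rates as weights. We ask what can be guaranteed to a route from the data of its own nodes alone.

In every topology, cyclic or not, with load below capacity at each node, the stationary backlog $B^n$ of class $n$ satisfies $z^{\kappa^n}\mathbb P\{B^n>z\}\to K^n<\infty$. The exponent $\kappa^n$ solves a knapsack problem involving only the nodes of route $n$. The constant is an integral over a deterministic network and may vanish. If no set of sessions exactly fills a spare capacity, the constant is positive unless a bottleneck off the route shields it, so $\kappa^n$ is then the best exponent that local data can guarantee. If the weight is any function of the rate other than a constant multiple, the guarantee fails in a two-node network.

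We also show that, for given bounds on utilization and on the ratio of rates to capacities, the mean slowdown of a session is at most logarithmic in the length of the longest route.

*Keywords:* Queueing networks; Generalized processor sharing; Temporary sessions; Buffer asymptotics; Long-tailed distributions.

## 1 Introduction

When session durations have power-law tails, a large backlog is typically caused by a few very long sessions. In a network, congestion at one node changes the traffic offered to the next, so these sessions can affect users whose paths they never cross. An operator would like to promise something to a route after inspecting only the nodes on that route.

The single node is well understood. For heterogeneous $M/G/\infty$ inputs, Likhanov and Mazumdar [9] showed that the tail exponent solves a knapsack problem: find the cheapest set of long sessions whose rates exceed the spare capacity. Exact asymptotics for this model and for on-off sources are developed in [4, 16].

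Less is known for networks. Ozturk, Mazumdar and Likhanov [10] consider these inputs under rate proportional sharing and give a knapsack whose coefficients solve a network-wide fixed point equation. They leave the prefactors open. Delay bounds for tandems with heavy-tailed traffic appear in [8]. For Max-Weight networks, [13] shows that the relative timing of several large events can matter.

Rate proportional weights were introduced by Parekh and Gallager [11] to obtain guarantees that depend only on a session's own route. Their result, its stochastic version [15], and the reduced-load theorems for long-tailed flows [3, 14] all concern a fixed set of permanent flows. When sessions come and go, no share is reserved for anyone, and a session delayed elsewhere keeps competing after its source has stopped. Andrews and Zhang [1] showed that generalized processor sharing (GPS) can even be unstable with adversarial temporary sessions. This suggests the following question about the inputs of [10]:

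> Does a route-local guarantee survive for Poisson sessions with long-tailed durations, and does it matter that the weights are the rates?

We take the sharing rule at the level of sessions: each session has its own queue at each node, with its rate as its weight. The analysis in [10] reads the rule differently. There a session waits for the buffer content it finds on arrival, and short sessions are scaled down along with long ones, as in a common FIFO buffer. Our results neither use nor verify the theorem of [10].

The answer to both parts of the question is yes. Assume Pareto tails and load below capacity at every node.

- Theorem 3.1 bounds the backlog tail of each class by a knapsack on its own route and identifies the limiting constant. The constant is positive if there are no ties in the knapsack and no shielding bottleneck off the route. When it is zero, we obtain the guarantee but not the true exponent.
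- Theorem 3.2 shows that, among weights that are functions of the rate, only proportional ones give this guarantee.
- Theorem 2.1 constructs the stationary regime and bounds the slowdown, assuming only finite mean durations.

Several ideas are borrowed. The splitting into short and long sessions is from [9, 10]. Tracing a backlog through successive backlogged periods is the classical end-to-end argument for GPS [11]. Control of a fair network through its most crowded node appears in work on max-min fairness [5, 6]. Our constants have the usual form for several big jumps [12, 16].

Section 2 gives the model and the preliminary estimates. Section 3 states and proves the main results. Section 4 treats examples, including the two networks of [10], and Section 5 concludes.

## 2 Model and Preliminaries

Time is continuous. There are $M$ nodes with capacities $C_m$ and infinite buffers, and a finite set $\mathcal N$ of classes. Class $n$ follows a route $\pi^n=(\pi^n_1,\dots,\pi^n_{l_n})$ of $l_n\le d$ distinct nodes. We write $\mathcal N_m$ for the classes that use node $m$. The union of the routes may contain cycles.

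Sessions of class $n$ arrive as a Poisson process of rate $\lambda_n>0$ on $\mathbb R$, transmit at rate $r_n>0$, and have positive durations with law $F_n$. All arrival processes and durations are independent. Unless stated otherwise,
$$F_n((x,\infty))\sim\alpha_nx^{-(1+\beta_n)},\qquad \alpha_n,\beta_n>0. \tag{1}$$
The load of class $n$ is $\rho_n=\lambda_nr_n\int\tau F_n(d\tau)$. We always assume that the *spare capacities* are positive:
$$c_m=C_m-\sum_{n\in\mathcal N_m}\rho_n>0. \tag{2}$$

Session $i$ has class $n_i$, arrival time $s_i$, duration $\tau_i$ and rate $r_i=r_{n_i}$. We measure its traffic in units of $r_i$ bits. By time $t$ its source has emitted
$$D_{i,0}(t)=\min\{\tau_i,(t-s_i)^+\}. \tag{3}$$
Let $D_{i,k}(t)\ge0$ be the amount that has left its $k$th node. The *queue* $b=(i,k)$ is located at that node and holds $Q_b=D_{i,k-1}-D_{i,k}\ge0$. We put $r_b=r_i$ and call $\dot D_b$ the *speed* of $b$. The functions $D_b$ are nondecreasing and Lipschitz, and for almost every $t$ each node $m$ obeys the GPS rules:

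- **(S1)** $\sum_{b\text{ at }m}r_b\dot D_b(t)\le C_m$.
- **(S2)** If $Q_b(t)>0$ for a queue $b$ at $m$, then equality holds in (S1), and $\dot D_b(t)\ge\dot D_{b'}(t)$ for all $b'$ at $m$.

Session $i$ is *in the network* from $s_i$ until its last bit leaves its last node. Let $N_m(t)$ be the sum of the rates of the sessions in the network whose routes contain $m$.

At almost every time, an empty queue has the same speed as its predecessor. A session therefore leaves its last node at the speed of its last nonempty queue, or of its source if all its queues are empty. By (S2), a class $n$ session in the network satisfies, almost everywhere,
$$\dot D_{i,l_n}(t)\ge\min\Big\{1,\min_{m\in\pi^n}\frac{C_m}{N_m(t)}\Big\}. \tag{4}$$

**Remark 2.1.** GPS with other class weights $\phi_n$ fits the same description. Scale the weights so that $v_n=r_n/\phi_n\ge1$ for all $n$. Then rename $\phi_n$ as the rate and $v_n\tau$ as the duration. Loads, tail indices and backlogs in bits are unchanged, and (3) becomes
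$$D_{i,0}(t)=\min\{\tau_i,v_{n_i}(t-s_i)^+\}.$$
Inequality (4), all results of this section, and Lemma 3.1 hold with the proofs given for any source speeds $v_n\ge1$. Theorem 3.1 requires $v_n=1$.

**Lemma 2.1.** *For any set of sessions with finitely many arrivals before each time, (S1) and (S2) have exactly one solution. Every time is followed by an interval on which all speeds are constant.*

**Proof.** See Appendix A.

**Theorem 2.1** (Stationary regime). *Assume (2), but in place of (1) assume only finite mean durations. Choose $0<\varepsilon<1$ and $\delta>0$ such that $c_m\ge\varepsilon C_m$ and $r_n\le\delta C_m$ for all $m$ and $n\in\mathcal N_m$. Put*
$$\gamma=\frac{\varepsilon^2}{8\delta},\qquad y_0=\max\{1,\ 32\,\delta\,\varepsilon^{-3}\log(3d)\}.$$
*Almost surely, for each $t$, the network started empty at time $-a$ has the same evolution after $t$ for all sufficiently large $a$.*

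*In the resulting stationary regime, let $T$ be the time spent in the network by a typical session of a given class and duration $\tau$. For $y\ge y_0$,*
$$\mathbb E\Big(\frac{N_m(0)}{C_m}-y\Big)^+\le\frac{8\delta}{\varepsilon}e^{-\gamma y},\qquad
\mathbb E\Big(\frac T\tau-y\Big)^+\le\frac{11d\delta}{\varepsilon}e^{-\gamma y}.$$
*In particular, $\mathbb ET\le2y_0\tau$. If $p$ given sessions are added to the input, each of them satisfies*
$$\mathbb P\{T_i>y\tau_i\}\le a_pe^{-\gamma y},\qquad y\ge0, \tag{5}$$
*where $a_p$ does not depend on their arrival times or durations.*

**Proof.** See Appendix B.

From now on the network is stationary, and $O(\cdot)$ denotes an upper bound only. For $J\in\mathbb Z_+^{\mathcal N}$ define
$$|J|=\sum_nJ_n,\qquad R^J_m=\sum_{n\in\mathcal N_m}J_nr_n,\qquad\kappa_J=\sum_nJ_n\beta_n .$$
We write $\beta_{\min}$, $r_{\max}$ and $c_{\min}$ for the extreme values of these parameters.

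We use the multivariate Mecke equation [7, Chapter 4]. For a Poisson process $\omega$ with intensity measure $\mu$ and a measurable $f\ge0$,
$$\mathbb E\sum_{x_1,\dots,x_p\in\omega\text{ distinct}}f(\mathbf x,\omega)=\int\mathbb Ef(\mathbf x,\omega\cup\{x_1,\dots,x_p\})\,\mu^{\otimes p}(d\mathbf x).$$

Say that a session *visits* $[-t,0]$ if it is in the network at some time in that interval. The next lemma shows that delays make long sessions more likely to meet by at most a constant factor.

**Lemma 2.2.** *Prescribe the classes of $p$ sessions, and impose on each one a requirement of one of the following two kinds, where $n$ is its class:*

- *$\tau_i>\ell$ for some $0<\ell\le t$, with factor $t\,\ell^{-1-\beta_n}$;*
- *$s_i<-t-a$ for some $a>0$, with factor $a^{-\beta_n}$.*

*The probability that $p$ distinct such sessions visit $[-t,0]$ is at most a constant times the product of the factors. The constant depends only on the network and on $p$.*

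**Proof.** Apply the Mecke equation to the number of such $p$-tuples. An added session $(s,\tau)$ visits only if $s\le0$ and $T\ge-t-s$. The probability of an intersection of $p$ events is at most the geometric mean of their probabilities. By (5), the expected number of tuples is thus at most a constant times a product of integrals
$$\iint_{s\le0}\exp\Big(-\frac{\gamma(-t-s)^+}{p\tau}\Big)\,ds\,F_n(d\tau),$$
each taken over the set given by its requirement.

For the first requirement, the integral is $\int_{\tau>\ell}(t+p\tau/\gamma)F_n(d\tau)=O(t\ell^{-1-\beta_n})$. For the second, it is $(p/\gamma)\int\tau e^{-\gamma a/(p\tau)}F_n(d\tau)$. Splitting into the ranges $2^{k-1}a<\tau\le2^ka$ bounds this by a constant times
$$a^{-\beta_n}\sum_{k\in\mathbb Z}2^{-k\beta_n}e^{-\gamma2^{-k}/p},$$
and the series converges. ∎

Let $\sigma=\beta_{\min}/(2+2\beta_{\min})$. At scale $t>1$, call a session *short* if $\tau_i\le t^{1-\sigma}$, and *long* otherwise. In Lemma 2.2, the requirement of being long has factor at most $t^{-\beta_{\min}/2}$.

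Let $G_t$ be the event that both of the following hold.

- At each time in $[-t,0]$, the short sessions in the network have total size $\sum r_i\tau_i\le t/\log t$.
- For each $m$ and each $[u,u']\subset[-t,0]$, the number of bits of short sessions served by $m$ during $[u,u']$ is within $t/\log t$ of $(C_m-c_m)(u'-u)$.

**Lemma 2.3.** *$\mathbb P(G_t^c)$ decays faster than every power of $t$.*

**Proof.** The number of sessions present at some time in a unit interval is at most the number present at its start plus a Poisson variable. By Theorem 2.1 it has an exponential tail. So, outside an event of the stated order, at most $t^{\sigma/2}$ sessions are present at any time in $[-t,0]$. The short ones then have total size at most $r_{\max}t^{1-\sigma/2}$.

The same quantity bounds the difference between the short traffic served by $m$ during $[u,u']$ and the total size of the short sessions of classes in $\mathcal N_m$ arriving during $[u,u']$. These arrivals form a compound Poisson process with mean rate $C_m-c_m-O(t^{-(1-\sigma)\beta_{\min}})$. Its jumps and its variance per unit time are $O(t^{1-\sigma})$. By Bernstein's maximal inequality, it deviates from its mean by $t/(4\log t)$ somewhere on $[-t,0]$ with probability at most $2\exp(-a\,t^\sigma/\log^2t)$, for some $a>0$. ∎

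## 3 Main Results and Proofs

We first recall the single node. Say that there are *no ties* if $R^J_m\ne c_m$ for all $J$ and $m$. In that case node $m$, fed directly by the sources of its classes, has a backlog tail of exact order $z^{-\kappa_m^\circ}$ [9, 4], where
$$\kappa_m^\circ=\min\{\kappa_J:R^J_m\ge c_m\}.$$

Let $W^{m,n}$ be the number of class $n$ bits at node $m$ at time $0$. The end-to-end backlog of class $n$ and its *route-local exponent* are
$$B^n=\sum_{m\in\pi^n}W^{m,n},\qquad
\kappa^n=\min_{m\in\pi^n}\ \min\{\kappa_J:\ J_n\ge1,\ R^J_m\ge c_m\}. \tag{6}$$
The rates in (6) are the original source rates, and $\kappa^n\ge\min_{m\in\pi^n}\kappa^\circ_m$.

More generally, let $\mathcal P$ be a nonempty set of pairs $(m,n)$ with $m\in\pi^n$, and let $W_{\mathcal P}=\sum_{(m,n)\in\mathcal P}W^{m,n}$. Let $\mathcal J$ be the set of vectors $J$ with the following property: for some $(m,n)\in\mathcal P$ and some node $m'$ at or before $m$ on route $n$,
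$$J_n\ge1\quad\text{and}\quad R^J_{m'}\ge c_{m'}.$$
Put $\kappa=\min_{J\in\mathcal J}\kappa_J$. If $\mathcal P$ consists of all pairs of class $n$, then $W_{\mathcal P}=B^n$ and $\kappa=\kappa^n$.

The *reduced network* has the same routes and discipline as the original one, but capacities $c_m$. Feed it with only $J_n$ sessions of each class $n$, with parameters $\mathbf x=((s_i,\tau_i))_{i\le|J|}$. Let $w(\mathbf x)$ be the number of bits it holds at time $0$ in the queues corresponding to $\mathcal P$. On $(-\infty,0]\times(0,\infty)$ define
$$\nu_n(ds,d\tau)=\lambda_n\alpha_n(1+\beta_n)\tau^{-2-\beta_n}\,ds\,d\tau,$$
and put
$$\nu^J=\bigotimes_n\frac{\nu_n^{\otimes J_n}}{J_n!},\qquad K_J=\nu^J\{w>1\}.$$

The basic idea is as follows. By Lemma 2.3, short sessions take their mean load from every node, even while it is congested. The long sessions share what is left. A backlogged session can therefore fall behind its source only if the original rates of its long competitors fill the spare capacity. The rest of the network affects when these competitors are present, and Lemma 2.2 controls that effect.

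**Theorem 3.1** (Route-local buffer asymptotics). *Assume (1) and (2), and let the weights be the rates.*

*(i) For every $\mathcal P$,*
$$\lim_{z\to\infty}z^\kappa\,\mathbb P\{W_{\mathcal P}>z\}=\sum_{J\in\mathcal J:\ \kappa_J=\kappa}K_J<\infty .$$
*In particular, $z^{\kappa^n}\mathbb P\{B^n>z\}$ has a finite limit $K^n$ for every class $n$.*

*(ii) Suppose that some pair $(m,J)$ attaining the minimum in (6) has $R^J_m>c_m$. Suppose also that every node $m'\notin\pi^n$ that precedes $m$ on some route satisfies*
$$c_{m'}\ge R^J_{m'}\quad\text{or}\quad c_{m'}>c_m-r_n. \tag{7}$$
*Then $K^n>0$.*

**Theorem 3.2** (The weights must be the rates). *Give a session of rate $r$ the GPS weight $\phi(r)>0$. Then $\mathbb P\{B^n>z\}=O(z^{-\kappa^n})$ holds for every class in every network satisfying (1) and (2) if and only if $\phi(r)/r$ is constant.*

*If it is not constant, there is a two-node feedforward network with a class $n$ that uses only one node $m$ and satisfies $\liminf_{z\to\infty} z^{\kappa'}\mathbb P\{B^n>z\}>0$ for some $\kappa'<\kappa_m^\circ$.*

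Both proofs use the following lemma. For $A\ge1$ and $0<\eta<1$, put $I=[-A,0]\times(\eta,\infty)$. Let $\Xi\in\mathbb Z_+^{\mathcal N}$ count, by class, the sessions with $(s_i/z,\tau_i/z)\in I$.

**Lemma 3.1.** *For every $J\ne0$, the function $w$ is continuous. As $z\to\infty$, all limit points of*
$$z^{\kappa_J}\,\mathbb P\{W_{\mathcal P}>z,\ \Xi=J\}$$
*lie between $\nu^J(I^{|J|}\cap\{w>1\})$ and $\nu^J(I^{|J|}\cap\{w\ge1\})$.*

**Proof.** The rescaled sessions in $I$ form independent Poisson processes. By (1), their intensity measures multiplied by $z^{\beta_n}$ converge weakly to $\nu_n|_I$. Hence $z^{\kappa_J}\mathbb P\{\Xi=J\}\to\nu^J(I^{|J|})$. Given $\Xi=J$, their rescaled parameters $\mathbf x$, in random order within each class, converge in law to the normalized restriction of $\nu^J$ to $I^{|J|}$.

Take $t=Az$. By Lemma 2.2, the probability that $\Xi=J$ and some further long session visits $[-t,0]$ is $O(z^{-\kappa_J-\beta_{\min}/2})$. Combine this with Lemma 2.3. Given $\Xi=J$, with probability tending to one, $G_t$ holds and our $|J|$ sessions are exactly the long visitors.

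On this event, consider their rescaled paths $u\mapsto D_b(zu)/z$ on $[-A,0]$. They are nondecreasing and uniformly Lipschitz, and their queues are nonnegative. Put $e=A/\log(Az)$. By (S1), (S2) and the definition of $G_t$, their increments $\Delta_b$ over any interval of length $h$ satisfy
$$\sum_{b\text{ at }m}r_b\Delta_b\le c_mh+e .$$
If one of these queues $b$ at $m$ is nonempty throughout the interval, then also
$$\sum_{b'\text{ at }m}r_{b'}\Delta_{b'}\ge c_mh-e,\qquad \Delta_b\ge\Delta_{b'}\ \text{ for all }b'\text{ at }m .$$

Take any deterministic sequence of paths with these properties for which $e\to0$ and $\mathbf x$ converges. By Arzelà–Ascoli it has uniform limit points. Each satisfies (S1) and (S2) with capacities $c_m$, because a queue that is nonempty in the limit at some time is eventually nonempty in a fixed neighbourhood of that time. By Lemma 2.1, the sequence converges to the solution of the reduced network.

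With $e=0$, this proves that $w$ is continuous. It also shows that the rescaled content of the long sessions is $w(\mathbf x)+o(1)$, uniformly for $\mathbf x$ in compact sets. The short sessions contribute at most $e$. Hence, given $\Xi=J$, we have $W_{\mathcal P}/z-w(\mathbf x)\to0$ in probability. The portmanteau theorem completes the proof. ∎

We have $w(a\mathbf x)=aw(\mathbf x)$ and $\nu^J(aE)=a^{-\kappa_J}\nu^J(E)$ for $a>0$. Therefore
$$\nu^J\{w>a\}=a^{-\kappa_J}K_J. \tag{8}$$
Since $w$ is continuous and $\nu^J$ has a positive density, $K_J>0$ exactly when $w$ is not identically zero.

**Proof of Theorem 3.1.**

*Upper bound.* Fix an integer $L>2\kappa/\beta_{\min}$. Let $G'_t$ be the event that $G_t$ holds and at most $L$ long sessions visit $[-t,0]$. By Lemmas 2.2 and 2.3, the event $G=\bigcap_{h\ge0}G'_{2^hz}$ has probability $1-o(z^{-\kappa})$.

Only finitely many values of $R^J_m/c_m$ lie below $1$. Let $\theta<1$ be the largest of them, and put
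$$a_0=\min\Big\{\frac12,\frac1{2Ldr_{\max}}\Big\},\qquad a_1=\frac{d(1+Lr_{\max})}{a_0c_{\min}}.$$
Fix $\eta\in(0,1)$ such that
$$1-a_1\eta>\max\{\theta,\tfrac12\},\qquad \eta<\frac{a_0c_{\min}}{2Lr_{\max}}. \tag{9}$$
Let $H(t)$ count, by class, the sessions with $\tau_i>\eta t$ that visit $[-t,0]$. We claim that, for large $z$,
$$\{W_{\mathcal P}>z\}\cap G\ \subset\ \bigcup_{h\ge0}\{H(2^hz)\in\mathcal J\}. \tag{10}$$

On the left side of (10), the sessions that are long at scale $z$ contribute more than $z/2$ bits to $W_{\mathcal P}$, and they have at most $Ld$ queues. So some queue $(i,k)$, of class $n$ with $(\pi^n_k,n)\in\mathcal P$, has $Q_{i,k}(0)\ge a_0z$.

Trace this session backwards. Put $t_k=0$. For $l=k,\dots,1$, let $t_{l-1}\in[s_i,t_l]$ be the last time up to $t_l$ at which $Q_{i,l}=0$. Put $\Delta_l=D_{i,l}(t_l)-D_{i,l}(t_{l-1})$ and $u=-t_0$. Since $D_{i,l}(t_{l-1})=D_{i,l-1}(t_{l-1})$,
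$$D_{i,0}(t_0)+\sum_{l\le k}\Delta_l=D_{i,k}(0)\le D_{i,0}(0)-a_0z .$$
The source has speed at most $1$, so
$$0\le\sum_{l\le k}\Delta_l\le\min\{u,\tau_i\}-a_0z. \tag{11}$$
Let $t=2^hz$, where $h\ge0$ is the least integer with $t\ge u$. Then $u\ge a_0t$. Write $H=H(t)$. For large $z$ the sessions counted by $H$ are long, so $|H|\le L$.

During $(t_{l-1},t_l]$ the queue $(i,l)$ is nonempty, so the node $m=\pi^n_l$ serves $C_m(t_l-t_{l-1})$ bits. These bits belong to three groups.

- Short sessions receive at most $(C_m-c_m)(t_l-t_{l-1})+t/\log t$.
- Long sessions of duration at most $\eta t$ receive at most $Lr_{\max}\eta t$.
- By (S2), the sessions counted by $H$ receive at most $R^H_m\Delta_l$.

Once $1/\log z\le\eta$, it follows that
$$c_m(t_l-t_{l-1})\le(1+Lr_{\max})\eta t+R^H_m\Delta_l .$$
Divide by $c_m$, sum over $l$, and use (11) and $t\le u/a_0$. This gives
$$(1-a_1\eta)\,u\le\Lambda\min\{u,\tau_i\},\qquad\text{where }\Lambda=\max_{l\le k}\frac{R^H_{\pi^n_l}}{c_{\pi^n_l}}\le\frac{Lr_{\max}}{c_{\min}} .$$
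By (9), $\Lambda>\theta$, and hence $\Lambda\ge1$. Also $\tau_i\ge u/(2\Lambda)>\eta t$, so session $i$ is itself counted and $H_n\ge1$. Thus $H\in\mathcal J$, which proves (10).

The set $\mathcal J$ is closed upwards and has finitely many minimal elements. Lemma 2.2 therefore gives $\mathbb P\{H(t)\in\mathcal J\}=O(t^{-\kappa})$. Summing over $h$ in (10),
$$\mathbb P\{W_{\mathcal P}>z\}=O(z^{-\kappa}). \tag{12}$$

To identify the constant, take $A=2^{h_0+1}$ and define $\Xi$ with this $A$ and our $\eta$. The terms of (10) with $h>h_0$ contribute $O(A^{-\kappa}z^{-\kappa})$.

Suppose that $h\le h_0$ and $H(2^hz)\in\mathcal J$, but $\Xi\notin\mathcal J$. Among the sessions counted by $H(2^hz)$, choose a family that realizes a minimal element of $\mathcal J$. One of its members must have arrived before $-Az\le-2^hz-Az/2$. By Lemma 2.2, this has probability $O(A^{-\beta_{\min}}z^{-\kappa})$. The implied constants do not depend on $h_0$, so
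$$\limsup_{z\to\infty}z^\kappa\,\mathbb P\{W_{\mathcal P}>z,\ \Xi\notin\mathcal J\}=O(A^{-\kappa}+A^{-\beta_{\min}}\log A).$$
For fixed $A$ we have $\mathbb P\{\kappa_\Xi>\kappa\}=o(z^{-\kappa})$. Apply Lemma 3.1 to the finitely many remaining values of $\Xi$, and let $h_0\to\infty$. We obtain
$$\limsup_{z\to\infty}z^\kappa\,\mathbb P\{W_{\mathcal P}>z\}\le\sum_{J\in\mathcal J:\ \kappa_J=\kappa}\nu^J\{w\ge1\}.$$

*Lower bound.* The events $\{\Xi=J\}$ are disjoint. Apply Lemma 3.1, and let $A\to\infty$ and $\eta\to0$. This gives
$$\liminf_{z\to\infty}z^\kappa\,\mathbb P\{W_{\mathcal P}>z\}\ge\sum_{J\in\mathcal J:\ \kappa_J=\kappa}K_J .$$
By (12), these $K_J$ are finite. Letting $a\uparrow1$ in (8) shows that $\nu^J\{w\ge1\}=K_J$. The two bounds agree, which proves (i).

*Positivity.* Let $(m,J)$ be as in (ii). Every session of $J$ uses $m$, since any other session could be removed at a saving in cost. Start all these sessions together in the empty reduced network. It suffices to show that some class $n$ queue becomes nonempty.

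By Lemma 2.1, the speeds are initially constant. Since all queues start empty, the speeds are at most $1$ and nonincreasing along each route. A queue fills exactly where the speed drops.

Suppose that no class $n$ queue fills. Then class $n$ has speed $1$ throughout its route, and by (S2) no queue at any node of $\pi^n$ fills. Since $R^J_m>c_m$, the least speed $x$ at $m$ is below $1$. Follow a session with that speed back to the last node $m'$ at which its queue fills. Then $m'\notin\pi^n$, and (S2) at $m'$ gives
$$c_{m'}\le xR^J_{m'}<R^J_{m'}.$$
All sessions that use $m'$ cross $m$ at speed at least $x$, and none of them is of class $n$. Hence (S1) at $m$ gives
$$c_m\ge xR^J_{m'}+r_n\ge c_{m'}+r_n .$$
Both alternatives in (7) fail, a contradiction. ∎

**Proof of Theorem 3.2.** Sufficiency is Theorem 3.1.

For necessity, choose rates $r_2,r_3$ whose weights satisfy $\phi_2/r_2>\phi_3/r_3$, and put $r_1=r_2$. Class 1 uses node 1, class 2 uses node 1 and then node 2, and class 3 uses node 2. Choose $c_1$, $c_2$ and an integer $p$ such that
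$$r_2+r_3<c_2<\frac{r_3(\phi_2+\phi_3)}{\phi_3},\qquad c_2<c_1<(p+1)r_2 .$$
Take $\beta_2=r_2$, $\beta_3=r_3$ and $0<\beta_1<(c_2-r_2-r_3)/p$. Take any arrival rates and any laws satisfying (1), and define $C_m$ by (2). Then $\kappa^3\ge\kappa_2^\circ\ge c_2$, whereas $J=(p,1,1)$ has $\kappa_J<c_2$.

In the reduced network, start $p$ class 1 sessions of duration $1$ together with a very long class 2 session. Node 1 serves each at rate $c_1/(p+1)<r_2$. When the class 1 sessions leave, the class 2 session is still backlogged there. For a while it then enters node 2 at rate $c_1>c_2$, and so it is backlogged at node 2. A class 3 session started during this period receives at most
$$\frac{c_2\phi_3}{\phi_2+\phi_3}<r_3,$$
so its queue fills.

Thus $w\not\equiv0$ for this $J$ and the backlog $B^3$. By Remark 2.1 and Lemma 3.1, $\liminf z^{\kappa_J}\mathbb P\{B^3>z\}>0$. ∎

**Remark 3.1.** The proof of $\mathbb P\{B^n>z\}=O(z^{-\kappa^n})$ examines only the nodes of $\pi^n$ and the classes that use them. The other classes enter only through Theorem 2.1, so for this bound they need only have finite mean durations.

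**Remark 3.2.** The factor $\log d$ in Theorem 2.1 is necessary. Take $d$ nodes in a line, with all capacities, rates and durations equal to $1$. Give each node a one-hop class, add a class that crosses the whole line, and let all arrival rates be $1/4$. Let $k=\lfloor(\log d)/12\rfloor\ge1$.

A given node receives at least $4k$ one-hop sessions during $[-k,0]$ with probability at least $e^{-k/4}16^{-4k}\ge1/d$. So some node does with probability at least $1/2$. At time $0$, at least $2k$ of those sessions still need half a unit of service. Until they finish, each is served at least as fast as a through session that arrives at time $0$. That session therefore has $\mathbb ET\ge k/2$.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, suppose there are no ties.*

*(a) If the nodes outside $\pi^n$ are deleted from all routes, then $\kappa^n$ is unchanged and $K^n>0$ in the resulting network. Hence no exponent larger than $\kappa^n$ can be guaranteed from the data at the nodes of $\pi^n$.*

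*(b) If the spare capacities are nonincreasing along every route, then $\mathbb P\{B^n>z\}\sim K^nz^{-\kappa^n}$ with $0<K^n<\infty$ for every class.*

*(c) In every topology, the total backlog has a tail asymptotic to $Kz^{-\min_m\kappa^\circ_m}$ with $0<K<\infty$.*

**Proof.** Condition (7) is vacuous in (a) and automatic in (b). For (c), let $\mathcal P$ consist of all pairs. An optimal $J$ has $R^J_m>c_m$ for some $m$. If its sessions start together, they cannot all cross $m$ at speed $1$, so some queue fills. ∎

## 4 Examples

*Example 1.* Consider the feedforward network of [10]. Class 1 uses node 1, class 2 uses nodes 1 and 2, and class 3 uses node 2. Let all rates be $1$, and take
$$c_1=5.5,\qquad c_2=4.5,\qquad(\beta_1,\beta_2,\beta_3)=(0.1,\ 0.9,\ 0.9).$$
By Corollary 3.1(b), the exact exponents of the three classes are $0.6$, $1.4$ and $4.5$.

For the total content of node 2, Theorem 3.1 gives $\kappa=1.4$ with $J=(5,1,0)$. The constant is positive, because the class 2 backlog is released at rate $c_1>c_2$ when the class 1 sessions leave. So class 1, which never visits node 2, lowers the exponent of that node from $4.5$ to $1.4$. Class 3 nevertheless keeps the exponent $4.5$. The local guarantee holds for routes and does not extend to the total content of a node.

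Now change $c_1$ to $1.5$ and $\beta_2$ to $0.1$. Then $\kappa^3=1.3$, attained only by $J=(0,4,1)$. With these sessions, the input to node 2 in the reduced network never exceeds $2.5<c_2$. Node 1 shields class 3, and $K^3=0$.

*Example 2.* In the cyclic network of [10], class 1 visits nodes 1 and 2 in that order, and class 2 visits them in the reverse order. No node lies off either route. If there are no ties, the exact exponents are
$$\kappa^n=\min\{J_1\beta_1+J_2\beta_2:\ J_n\ge1,\ J_1r_1+J_2r_2>\min(C_1,C_2)-\rho_1-\rho_2\}.$$
No fixed point has to be solved.

*Example 3.* In an arbitrary network, suppose that $r_n>c$, where $c=\min_{m\in\pi^n}c_m$. The unique optimal $J$ is a single class $n$ session. At age $u=-s$, its backlog in the reduced network is
$$w=\big(\min\{(r_n-c)u,\ r_n\tau-cu\}\big)^+ .$$
The set of ages with $w>1$ has length $(r_n/c)\big(\tau-1/(r_n-c)\big)^+$. Integrating against $\nu_n$ gives
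$$\mathbb P\{B^n>z\}\sim\frac{\lambda_n\alpha_nr_n(r_n-c)^{\beta_n}}{c\,\beta_n}\,z^{-\beta_n},$$
however small the other indices $\beta_j$ may be.

## 5 Conclusion

With per-session queues, Poisson arrivals, Pareto tails and load below capacity, rate proportional sharing gives each class a backlog exponent at least as large as that of the most vulnerable node on its route taken in isolation. In the absence of ties, the knapsack (6) is the best guarantee that local data allow. Among weights that are functions of the rate, only proportional ones provide it.

We have not determined the true exponent when the limit in Theorem 3.1 is zero. Lemma 3.1 then gives a lower bound of order $z^{-\kappa_J}$ for every $J$ that can create the backlog in the reduced network under some timing of its sessions. Whether the cheapest such $J$ gives the right order is left open.

## A Proof of Lemma 2.1

We adapt the water-filling construction of max-min fair rates [2]. Fix the state at a time $t_0$. Choose $h>0$ so small that no source starts or stops in $(t_0,t_0+h)$ and no nonempty queue can empty. This is possible because (S1) bounds all speeds.

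Call the sources and queues of the sessions that have arrived *elements*. The *followers* of an element are the later queues of the same session, up to but excluding the next queue that is nonempty at $t_0$.

We assign speeds $x_b$ in stages. The set $F$ of elements already assigned is initially empty and always contains the followers of its members. Let $x$ be the minimum of the speeds of the sources outside $F$ and of the ratios
$$\frac{C_m-\sum_{b\in F\text{ at }m}r_bx_b}{\sum_{b\notin F\text{ at }m}r_b} \tag{13}$$
over the nodes that have unassigned queues. Choose a source or node attaining the minimum. Assign $x$ to that source, or to all unassigned queues at that node, and also to their unassigned followers. This step violates no capacity and decreases no remaining ratio (13). So the successive values of $x$ are nonnegative and nondecreasing.

*Existence.* The linear paths with slopes $x_b$ satisfy (S1). An initially empty queue is assigned no later than its predecessor, so its content stays nonnegative. A queue that is nonempty on $(t_0,t_0+h)$ was either nonempty at $t_0$ or is slower than its predecessor. In both cases it was not assigned as a follower, so it was assigned when its own node was chosen. That node is then full and has no faster queue, which gives (S2).

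*Uniqueness.* Consider any solution, and suppose inductively that $\dot D_b=x_b$ almost everywhere for $b\in F$. Take $b\notin F$ and a time $t$ at which all paths are differentiable and the rules hold. Starting at $b$, move upstream to the first element $b'$ that is a source or is nonempty at $t$. Then $\dot D_b(t)=\dot D_{b'}(t)$.

The queues passed on the way were also empty at $t_0$. So $b$ equals or follows $b'$, and therefore $b'\notin F$. If $b'$ is a source, its speed is at least $x$. If it is a queue, (S2) makes its speed at least the ratio (13). Thus every unassigned element has speed at least $x$.

At a chosen node, (S1) now forces equality, and a chosen source has speed $x$ by definition. A follower of one of these elements has cumulative output at most $x(t-t_0)$ after $t_0$. If it was unassigned, its speed is therefore also $x$. This completes the induction.

Solutions are Lipschitz, so they extend to the right endpoint of any bounded interval on which they exist. The local result then gives existence and uniqueness for all times. ∎

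## B Proof of Theorem 2.1

We begin with an inequality for stationary time changes.

**Lemma B.1.** *Let $U\ge1$ be a stationary measurable process with $\mathbb EU(0)<\infty$. Put $V(s,t)=\int_s^tdu/U(u)$, and define $\Theta$ by $V(0,\Theta)=\tau$. Then for $x\ge0$,*
$$\mathbb E(\Theta-x\tau)^+\le\tau\,\mathbb E(U(0)-x)^+ .$$

**Proof.** By the ergodic theorem, $V(0,\infty)=V(-\infty,0)=\infty$. Put
$$g(a)=(a-x)^+,\qquad g_1(a)=g(a)^2/2,\qquad g_2(a)=ag(a)-g_1(a)\ge0.$$
Convexity of $g_1$ gives $a\,g(a')\le g_1(a)+g_2(a')$. Hence
$$(\Theta-x\tau)^+\le\int_0^\Theta\frac{g(U(u))}{U(u)}\,du\le\int_0^\infty\frac{g_1(U(0))+g_2(U(u))}{U(0)\,U(u)}\,\mathbf 1\{V(0,u)<\tau\}\,du .$$
The term with $g_1$ equals $\tau g_1(U(0))/U(0)$. By stationarity, the term with $g_2$ has expectation
$$\mathbb E\Big[\frac{g_2(U(0))}{U(0)}\int_0^\infty\frac{\mathbf 1\{V(-u,0)<\tau\}}{U(-u)}\,du\Big]=\tau\,\mathbb E\frac{g_2(U(0))}{U(0)} .$$
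The two expectations add up to $\tau\,\mathbb Eg(U(0))$. ∎

*A monotone comparison system.* We construct a system in which each session moves exactly at the speed guaranteed by (4), and each node also carries $j$ permanent sessions of rate $\delta C_m$. For integers $j,q\ge0$, put $Y^{j,0}_m=0$ and define recursively
$$U_n^{j,q}=\max\Big\{1,\max_{m\in\pi^n}Y_m^{j,q}\Big\},\qquad
\Theta^{j,q}_n(s,\tau)=\inf\Big\{t\ge0:\int_s^{s+t}\frac{du}{U^{j,q}_n(u)}\ge\tau\Big\},$$
$$Y_m^{j,q+1}(t)=j\delta+\frac1{C_m}\sum_{i:\,n_i\in\mathcal N_m}r_i\,\mathbf 1\{0\le t-s_i<\Theta^{j,q}_{n_i}(s_i,\tau_i)\}. \tag{14}$$
The processes $Y^{j,q}_m$ are stationary and nondecreasing in $q$. Their values at time $t$ depend only on the sessions that have arrived by $t$. Each session contributes at most $\delta$ to (14). So, by induction on $q$, if $\omega'$ is the input $\omega$ with $p$ sessions added, then
$$Y^{j,q}(\omega')\le Y^{j+p,q}(\omega),\qquad\Theta^{j,q}(\omega')\le\Theta^{j+p,q}(\omega). \tag{15}$$

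*A bound uniform in $q$.* Let $\zeta=\varepsilon/4$ and $\psi_{j,q}(y)=\max_m\mathbb E(Y_m^{j,q}(0)-y)^+$. We prove by induction on $q$ that
$$\psi_{j,q}(y)\le\frac{2\delta}{\zeta}e^{\zeta j-\gamma y}\qquad\text{for all }j\ge0,\ y\ge y_0. \tag{16}$$
This is clear for $q=0$. For the inductive step, put $x=(1+\zeta)y$. Then $Y^{j,q+1}_m(0)\le j\delta+P+Z$, where
$$P=\frac1{C_m}\sum r_i\mathbf 1\{0\le-s_i<x\tau_i\},\qquad Z=\frac1{C_m}\sum r_i\mathbf 1\{x\tau_i\le-s_i<\Theta^{j,q}_{n_i}(s_i,\tau_i)\},$$
and both sums run over the sessions with $n_i\in\mathcal N_m$.

The variable $P$ is compound Poisson, with jumps at most $\delta$ and mean at most $(1-\varepsilon)x$. Since $e^\zeta-1\le\zeta(1+\zeta)$ and $(1-\varepsilon)(1+\zeta)^2\le1-\varepsilon/2$,
$$\log\mathbb Ee^{\zeta P/\delta}\le\frac{(1-\varepsilon)x(e^\zeta-1)}\delta\le\Big(1-\frac\varepsilon2\Big)\frac{\zeta y}\delta .$$
Using $a^+\le(\delta/\zeta)e^{\zeta a/\delta}$, we get
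$$\mathbb E(j\delta+P-y)^+\le(\delta/\zeta)e^{\zeta j-\gamma y}.$$

For $Z$, use the Mecke equation, (15) and stationarity, and then Lemma B.1:
$$\mathbb EZ\le\sum_{n\in\mathcal N_m}\frac{\lambda_nr_n}{C_m}\int\mathbb E\big(\Theta_n^{j+1,q}(0,\tau)-x\tau\big)^+F_n(d\tau)
\le\sum_{n\in\mathcal N_m}\frac{\rho_n}{C_m}\,\mathbb E\big(U_n^{j+1,q}(0)-x\big)^+ .$$
Since $x\ge1$, this is at most $d\,\psi_{j+1,q}(x)$. Therefore
$$\psi_{j,q+1}(y)\le\frac\delta\zeta e^{\zeta j-\gamma y}\big(1+2d\,e^{\zeta-\gamma\zeta y}\big).$$
We have $\gamma\zeta y_0\ge\log(3d)$ and $2e^{1/4}<3$, so (16) follows.

Let $q\to\infty$. The limits $Y^j$ and $U^j$ have finite means, and $Y^j$ obeys the bound (16). Let $\Theta^j$ be defined from $U^j$. It is finite, and $\Theta^{j,q}\uparrow\Theta^j$ by dominated convergence. Hence (14) holds in the limit. By Lemma B.1,
$$\mathbb E\Big(\frac{\Theta^j_n(s,\tau)}{\tau}-y\Big)^+\le\frac{8d\delta}{\varepsilon}e^{j/4-\gamma y},\qquad y\ge y_0. \tag{17}$$

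*Domination.* Call $s_i+\Theta^0_{n_i}(s_i,\tau_i)$ the *deadline* of session $i$. In the actual network started empty at any time $-a$, every session leaves by its deadline.

Indeed, suppose not, and take the earliest deadline that is missed. Before that time, (14) gives $N_m/C_m\le Y^0_m$ for all $m$. By (4), the session in question has moved at speed at least $1/U^0_{n_i}$ since its arrival. It has therefore finished by its deadline, a contradiction. In particular, $N_m/C_m\le Y^0_m$ at all times.

*Stationarity.* Call a time *clear* if every session that has arrived by then has reached its deadline. Since $Y^0_m(0)<\infty$, only finitely many sessions have arrived by time $0$ and have a later deadline. Let $X$ be the maximum of $\tau_iU^0_{n_i}(0)$ over these sessions, with $X=0$ if there are none. It depends only on the arrivals up to time $0$.

If there is no arrival in $(0,t]$, then each $U^0_n$ is nonincreasing on $[0,t]$, so $t$ is clear provided $X\le t$. By independence, a large fixed $t$ is clear with positive probability. By ergodicity of the input, there are almost surely clear times tending to $-\infty$. All networks started before a clear time are empty at that time, and by Lemma 2.1 they agree afterwards. This defines the stationary regime.

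The bound on $N_m(0)$ is (16) with $j=0$. If $p$ sessions are added, domination and (15) give $T_i\le\Theta^p_{n_i}(s_i,\tau_i)$, computed without the added sessions. So (17) implies (5). A typical session is one added session, and (17) with $j=1$ gives its bound because $8e^{1/4}<11$. Finally, $\gamma y_0\ge4\log(3d)$, so
$$\frac{\mathbb ET}{\tau}\le y_0+\frac{11\delta}{81\varepsilon}\le2y_0 .\qquad∎$$
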